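# Signed Mixtures of Arbitrary Policies for Long-Horizon LLM Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust region methods optimize a surrogate and then bound its error. For long responses, these bounds exceed the range of the reward unless the region shrinks with the length $T$. We ask what it costs to remove the error, that is, to match the best policy in a token-level trust region of fixed radius $\delta$.

We answer this for the trust region of conservative policy iteration, which mixes the rollout policy, token by token, with a finite class $\Pi$ of *arbitrary black-box policies*. We prove that the trajectory distribution of every such mixture is approximately a *signed* combination of mixtures of only $\tilde O(1+\sqrt{\kappa T\delta})$ members of $\Pi$. Here $\kappa$ measures how much the members disagree at one context. It is at most the vocabulary size, and at most 2 when mixing is done bit by bit. Positive combinations can require $\Omega(T)$ members.

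Consequently, the best policy in the trust region can be matched in time $|\Pi|^{\tilde O(1+\sqrt{\kappa T\delta})}$, and the best policy in the whole convex hull of $\Pi$ in time $|\Pi|^{\tilde O(\sqrt{\kappa T})}$. No linearity, smoothness, realizability or coverage is assumed. The square root is optimal up to logarithms. The proof runs a critical branching process at complex time.

## 1 Introduction

Trust region theory began with mixtures. Kakade and Langford (2002) mix the rollout policy $\pi_{\rm roll}$ with a candidate and bound the gap between the true improvement and a first-order surrogate. Schulman et al. (2015) replace the mixing weight by the maximum per-state divergence. For Large Language Models (LLMs), Li et al. (2025) lower the resulting error from $O(T^2\delta)$ to $O(T^{3/2}\delta)$, where $\delta$ bounds the token-level KL divergence, and lower it further when sequence-level divergences are small. Qi et al. (2026) and Mao et al. (2026) give related bounds.

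The aim of Li et al. is a useful guarantee at a radius $\delta$ that does not depend on $T$. Three obstacles remain. **(i) The error is large:** at $T=4096$ and $\delta=10^{-4}$, their best reported bound is $4.1$, for rewards in $[0,1]$. **(ii) The precondition is global:** their main guarantee needs a small divergence at every reachable context. **(iii) Deployed policies are irregular:** quantization and Mixture-of-Experts routing make them discontinuous in the weights. Mixtures dispose of (ii) and (iii), because they satisfy the precondition whatever their components are. This paper determines the cost of disposing of (i).

Existing global guarantees for convex policy classes require policy completeness with coverage, or gradient dominance (Scherrer and Geist, 2014; Brukhim et al., 2022; Sherman et al., 2025). Without completeness, conservative policy iteration can fail (Krishnamurthy et al., 2025). Foster et al. (2025) show that leaving the policy class helps computationally, for realizable linear softmax policies. The assumption-free methods we know of pay an exponent that is linear in the number of mixed tokens or in $|\Pi|$ (Table 1).

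Square-root savings are known in other settings. They occur in polynomial approximation (Newman and Rivlin, 1976), in agnostic learning of conjunctions and margin halfspaces (Kalai et al., 2008; Shalev-Shwartz et al., 2011), and in answering adaptive statistical queries (Blanc, 2023). Those results approximate a single predictor, or each answer separately. We need the joint law of $T$ adaptively generated tokens, in total variation.

We make the following contributions:

1. **A square-root law for mixtures (Section 3).** Every token-level mixture is close to a signed combination of sparse mixtures (Theorem 3.5). The sparsity does not depend on $|\Pi|$, and it is optimal up to logarithms (Theorem 3.6).

2. **Global optimization over the trust region (Section 4).** One concave program and an autoregressive decoder match the best policy in the region (Theorem 4.3). The same method competes with all nearby weight-randomized versions of any neural network (Corollary 4.4).

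## 2 Background and Problem Setup

### 2.1 Autoregressive Generation and Objective

A prompt is drawn from a fixed distribution. At step $t\le T$, the policy emits a token $y_t\in\mathcal V$ given the context $c_t$. The environment may then append a random observation, such as a tool output, whose law depends arbitrarily on the history. All these sets are finite. A trajectory $\mathbf y$ has probability
$$P^\pi(\mathbf y)=e(\mathbf y)\prod_{t=1}^T\pi(y_t\mid c_t),$$
where $e$ collects the prompt and observation probabilities. The reward lies in $[0,1]$ and has conditional mean $R(\mathbf y)$. The objective is $J(\pi)=\sum_{\mathbf y}R(\mathbf y)P^\pi(\mathbf y)$.

The learner knows neither $e$ nor $R$. It can run rollouts, and it can evaluate next-token probabilities of $\pi_{\rm roll}$ and of a finite class $\Pi=\{\pi_i\}$. Time counts arithmetic operations and these evaluations. The letters $C,c$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(2\kappa T/\varepsilon)$, where $\varepsilon$ is the target accuracy.

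### 2.2 The Mixture Trust Region

**Definition 2.1 (Trust region).** For $\delta\in(0,\infty]$, let $\alpha=1-e^{-\delta}$. The trust region consists of the policies
$$\pi_w=(1-\alpha)\,\pi_{\rm roll}+\alpha\sum_i w_i\pi_i,\qquad w\in\Delta,$$
where $\Delta$ is the probability simplex on $\Pi$. We write $P^w$ for $P^{\pi_w}$.

Since $\pi_w\ge e^{-\delta}\pi_{\rm roll}$, we have $D_{\rm KL}(\pi_{\rm roll}(\cdot|c)\,\|\,\pi_w(\cdot|c))\le\delta$ at every context. This is the global precondition of Li et al. (2025). The case $\delta=\infty$ is the full convex hull of $\Pi$. The vector $P^w$ is a polynomial in $w$, so it is also defined for complex $w$.

### 2.3 Disagreement and Effective Length

**Definition 2.2.** Let $\kappa\le\min(|\mathcal V|,|\Pi|)$ be any known upper bound on
$$\max_c\sum_{v}\bar\pi(v|c),\qquad\text{where }\ \bar\pi(v|c)=\max_i\pi_i(v|c).$$
The *effective length* is $n=\alpha\kappa T\le\kappa T\min(1,\delta)$.

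The choice $\kappa=\min(|\mathcal V|,|\Pi|)$ is always valid. If all candidates sample from a shared top-$k$ list, then $\kappa\le k$ suffices.

**Remark 2.3 (Removing the vocabulary).** Encode each token by $b=\lceil\log_2|\mathcal V|\rceil$ bits, and mix the conditional bit probabilities with radius $\delta/b$. This bitwise trust region also satisfies the token-level precondition with radius $\delta$. It has $\kappa\le2$ and $n\le2T\delta$.

## 3 Theoretical Analysis

We connect an arbitrary mixture to sparse ones by a process that kills most of its components over time. Late in the process, the mixture is sparse and its trajectory law can be far from the original. We recover the original by analytic continuation in time. Proofs are in the appendices.

### 3.1 Branching Process and Building Blocks

Fix $\varepsilon\in(0,1/2]$ and set
$$M=\max\{M_0,\lceil(\kappa T/\varepsilon)^4\rceil\},\qquad\Lambda=\log M,$$
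where $M_0$ is a sufficiently large absolute integer. In this subsection, $w\in\Delta$ has entries that are multiples of $1/M$, and all vectors are restricted to its support.

For $\operatorname{Re}s>0$, define coefficients $p_s(\mathbf z)$, indexed by nonnegative integer vectors, through
$$\sum_{\mathbf z}p_s(\mathbf z)\prod_ix_i^{z_i}=\exp\Big(M\sum_iw_i\,G_s(x_i)\Big),\qquad G_s(x)=\frac{x-1}{1-s(x-1)}.\tag{1}$$
For real $s$, this is the law of a critical birth–death population $Z$ at time $s$. To sample $Z$, draw a Poisson number of clusters with mean $M/(1+s)$. Give each cluster an independent label from $w$ and a geometric size on $\{1,2,\dots\}$ with mean $1+s$. Then $Z_i$ is the total size with label $i$.

For a function $F$ on the simplex, put
$$\mathcal E_s[F]=\sum_{|\mathbf z|=M}p_s(\mathbf z)\,F(\mathbf z/M).$$
This finite sum is holomorphic in $s$. We write $u$ for the argument of $F$. Let
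$$s'=\frac1{\operatorname{Re}(1/s)},\qquad k(s)=\Big\lfloor\frac M{6(1+s')\Lambda}\Big\rfloor,$$
and call $s$ *admissible* if $\operatorname{Re}s>0$ and $k(s)\ge1$.

The first lemma bounds the complex process by a real sample of size $k$. The role of $\operatorname{Re}(1/s)$ is familiar from complex-time heat kernel bounds (Coulhon and Sikora, 2008).

**Lemma 3.1 (Domination).** Let $s$ be admissible and $k=k(s)$. For real vectors $\eta,\xi$ with $\max_i\eta_i\le k\Lambda$,
$$\big|\mathcal E_s[e^{\langle\eta+\mathrm i\xi,u\rangle}]\big|\le\exp\Big(k\sum_iw_i(e^{\eta_i/k}-1)\Big).$$
For real $s$, the same bound holds for $\mathbb E\,e^{\langle\eta,Z/M\rangle}$.

A token probability is linear in $u$. The next lemma writes it as a mixture of Gaussian bumps, to which Lemma 3.1 can be applied without loss. Let $\phi$ be the standard normal density and $\rho=4\sqrt\Lambda$.

**Lemma 3.2 (Gaussian expansion).** For $1\le k\le M$, there are a finite positive measure $\mu$ on $(0,\infty)$ and a finite complex measure $\nu$ on $\mathbb R$ such that, for all $a\in[0,1]$,
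$$a=\int\phi(a/\sigma-\rho)\,\mu(d\sigma)+\int e^{\mathrm i\xi a}\,\nu(d\xi),\tag{2}$$
$$\int\phi(a/\sigma-\rho)\,e^{a/(2k\sigma^2)}\mu(d\sigma)+|\nu|(\mathbb R)\le a+C\Lambda^{3/2}/k.\tag{3}$$

Together they give the central estimate.

**Proposition 3.3 (Complex-time bound).** For admissible $s$ and $\lambda\in[0,1]$,
$$\big\|\mathcal E_s[P^{(1-\lambda)u+\lambda w}]\big\|_1\le\exp\big(n\Lambda^3(1+s')/M\big).$$

At short real times, we may instead take $\lambda$ complex.

**Lemma 3.4 (Short-time bound).** Let $s>0$ satisfy $k(s)\ge(1+n)\Lambda^2/12$. For complex $|\lambda|\le8$,
$$\big\|\mathcal E_s[P^{(1-\lambda)u+\lambda w}]\big\|_1\le C.$$

### 3.2 The Square-Root Law

Set
$$m=2\big\lceil\sqrt{1+n}\,\Lambda^3\big\rceil=O\big(\sqrt{1+n}\,\log^3(2\kappa T/\varepsilon)\big).$$
Let $\mathcal S$ be the set of $u\in\Delta$ with at most $m$ nonzero entries, all of them multiples of $1/(4mT^2)$. Then $|\mathcal S|\le(2|\Pi|T/\varepsilon)^{O(m)}$.

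**Theorem 3.5 (Square-root law).** For every class $\Pi$, every environment and every $w\in\Delta$, there is $\beta\in\mathbb R^{\mathcal S}$ with
$$\boxed{\ \Big\|P^w-\sum_{u\in\mathcal S}\beta_uP^u\Big\|_1\le\varepsilon,\qquad\|\beta\|_1\le e^{2m}.\ }$$

The approximation concerns whole trajectories, so it holds for all rewards at once. The coefficients may depend on the environment, but $\mathcal S$ does not.

### 3.3 Lower Bounds

**Theorem 3.6 (The square root is necessary).** Suppose $\kappa\ge3$ and $\kappa\log(2+n)\le c\,\alpha T$. There is an integer $D=\Theta(\sqrt{n/\log n})$ for which each of the following holds on instances with parameters $(T,\delta)$ and disagreement at most $\kappa$.

1. **Sparsity.** Some $P^w$ has $L^1$ distance at least $0.9$ from every linear combination of laws $P^u$ with $|\operatorname{supp}u|<D$.
2. **Rollouts.** Any algorithm whose output satisfies $\mathbb EJ\ge\max_wJ(\pi_w)-0.1$ for every reward needs at least $0.8\cdot2^D-1$ rollouts, even when $|\Pi|=2D$.
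3. **Time.** Any such algorithm for classes of size $Dd$ yields, with polynomial overhead, a predictor of expected accuracy at least $0.71$ for $D$-sparse parities on $d$ uniform bits with label noise $0.1$.

Parts 1 and 2 are unconditional. Noisy sparse parities require $d^{\Omega(D)}$ statistical queries when $d\ge D^2$ (Blum et al., 1994), and they are conjectured to require that much time. Under this conjecture, Part 3 rules out time $|\Pi|^{o(D)}$.

The condition on $\kappa$ marks, up to logarithms, the range in which $\sqrt n$ is smaller than $\alpha T$.

**Table 1.** Cost of matching the best policy in the trust region.

| Route | Cost |
|---|---|
| Grid over the simplex | $(T/\varepsilon)^{O(\lvert\Pi\rvert)}$ |
| Expand $P^w$ in monomials | $\lvert\Pi\rvert^{\tilde O(1+\alpha T)}$ |
| **Signed sparse mixtures (Theorem 4.3)** | $\lvert\Pi\rvert^{\tilde O(1+\sqrt{\kappa\alpha T})}$ |
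| Lower bound on rollouts | $2^{\tilde\Omega(\sqrt{\kappa\alpha T})}$ |
| Lower bound on time (conditional) | $\lvert\Pi\rvert^{\tilde\Omega(\sqrt{\kappa\alpha T})}$ |

## 4 Signed Mixture Optimization

### 4.1 Why Positive Combinations Fail

The usual way to sparsify a mixture is to sample its components, as in Maurey's lemma (Pisier, 1981). That produces a positive combination of sparse mixtures, and such combinations cannot achieve the square root.

**Proposition 4.1.** For $\alpha=1$ and $\kappa=2$, some $P^w$ has total variation distance at least $1/8$ from every convex combination of laws $P^u$ with $|\operatorname{supp}u|\le T/768$.

*Proof.* Let the prompt $x$ be uniform on $\{\pm1\}^T$, let $\pi_i$ always emit $x_i$, and let $w$ be uniform. Put $q=T/768$ and let $\bar y$ be the mean token. Under $w$, we have $\mathbb E\bar y^2\le2/T$. So the event $|\bar y|\ge1/(4\sqrt q)$ has probability at most $32q/T$.

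If $u$ has at most $q$ nonzero entries, then $\|u\|_2^2\ge1/q$. The Paley–Zygmund inequality gives $\Pr(|\langle u,x\rangle|\ge1/(2\sqrt q))\ge3/16$. By Chebyshev's inequality, the event has probability at least $3/16-16q/T$ under $u$. The difference is at least $1/8$. ∎

### 4.2 The Signed Objective and Its Decoder

Let $N=|\mathcal S|$ and $\bar P=\frac1N\sum_{u\in\mathcal S}P^u$. Define
$$\Gamma_\beta=\bar P+\sum_u\beta_u(P^u-\bar P)=:\sum_u\tilde\beta_uP^u,\qquad\mathcal L(\beta)=\sum_{\mathbf y}\big[R\,\Gamma_\beta-(\Gamma_\beta)_-\big](\mathbf y),$$
where $a_\pm=\max(\pm a,0)$. The coefficients $\tilde\beta_u$ sum to one, and $\mathcal L$ is concave. Define a policy by
$$\hat\pi_\beta(v\mid c_t)\ \propto\ \Big(\sum_u\tilde\beta_u\,\pi_u(v|c_t)\prod_{l<t}\pi_u(y_l|c_l)\Big)_+.\tag{4}$$
This rule, and the domination argument below, are due to Denis, Esposito and Habrard for signed series on strings (see Habrard et al., 2006). We include the proof to cover environments.

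**Lemma 4.2.** Rule (4) is well defined at every context it reaches, and $J(\hat\pi_\beta)\ge\mathcal L(\beta)$.

*Proof.* Let $g_t(v)$ be the sum inside (4). Write $g_t=g_t(y_t)$ and $g_0=1$, so that $\sum_vg_t(v)=g_{t-1}$. Along a reachable path, $g_{t-1}>0$ and the normalizer is at least $g_{t-1}$. Hence $\hat\pi_\beta(y_t|c_t)\le g_t/g_{t-1}$.

Multiplying over $t$ gives $P^{\hat\pi_\beta}\le(\Gamma_\beta)_+$. The difference of these two measures has total mass $\|(\Gamma_\beta)_-\|_1$. Since $0\le R\le1$, the claim follows. ∎

### 4.3 Algorithm and Guarantee

**Algorithm 1 (Signed Mixture Optimization).**

1. Form $m$ and $\mathcal S$ for accuracy $\varepsilon/8$. Set $B=e^{2m}$, $N'=\lceil(4NB/\varepsilon)^2\rceil$ and $\beta=0$.
2. Repeat $N'$ times:
   - Roll out $\pi_u$ for a uniform $u\in\mathcal S$. Observe the trajectory $\mathbf y$ and its reward $r$.
   - Compute $X=(P^{u}(\mathbf y)/\bar P(\mathbf y)-1)_{u\in\mathcal S}$. The factor $e(\mathbf y)$ cancels.
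   - Add $\frac B{2N\sqrt{N'}}\big(r+\mathbb I[1+\langle\beta,X\rangle<0]\big)X$ to $\beta$, and project onto $\|\beta\|_2\le B$.
3. Return $\hat\pi=\hat\pi_{\bar\beta}$, where $\bar\beta$ is the average of the iterates used.

**Theorem 4.3 (Global guarantee).** For every class $\Pi$, environment and reward,
$$\mathbb E\,J(\hat\pi)\ \ge\ \max_{w\in\Delta}J(\pi_w)-\varepsilon.$$
The running time, the number of rollouts and the cost of decoding one token are each at most
$$|\mathcal V|\cdot(2|\Pi|T/\varepsilon)^{O\left(\sqrt{1+n}\,\log^3(2\kappa T/\varepsilon)\right)}.$$

*Proof.* Apply Theorem 3.5 to a maximizer $w$, obtaining $\beta^*$ with $\|\beta^*\|_2\le B$. Comparing total masses gives $|1-\sum_u\beta_u^*|\le\varepsilon/8$. Hence $\|\Gamma_{\beta^*}-P^w\|_1\le\varepsilon/4$. The map $a\mapsto Ra-a_-$ is 2-Lipschitz, so $\mathcal L(\beta^*)\ge J(\pi_w)-\varepsilon/2$.

Each update uses an unbiased supergradient of $\mathcal L$ with norm at most $2N$. The standard bound for projected stochastic gradient ascent gives
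$$\mathbb E\mathcal L(\bar\beta)\ge\mathcal L(\beta^*)-2NB/\sqrt{N'}\ge\mathcal L(\beta^*)-\varepsilon/2.$$
Lemma 4.2 finishes the proof. All costs are $|\mathcal V|$ times a polynomial in $N$, $B$, $T$ and $1/\varepsilon$. ∎

If $\pi_{\rm roll}\in\Pi$, the benchmark is at least $J(\pi_{\rm roll})$. The algorithm uses only the probabilities that the sampler itself uses, so it involves no second engine that could disagree with the first.

### 4.4 Arbitrary Neural Networks

Let $\theta\mapsto\pi^\theta$ be any measurable map from weights to policies, such as an inference engine with quantization and expert routing. Let $\tilde\pi^\theta=\mathbb E\,\pi^{\theta+\sigma g}$ with $g\sim\mathcal N(0,I)$. This is the policy that redraws its weight noise at every token.

**Corollary 4.4.** Fix $\theta_0$ and $r>0$. Let $\Pi$ consist of $\lceil CT^3\varepsilon^{-3}e^{r^2/\sigma^2}\rceil$ independent perturbations $\pi^{\theta_0+\sigma g_i}$. For every $\theta$ with $\|\theta-\theta_0\|_2\le r$, Algorithm 1 satisfies
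$$\mathbb EJ(\hat\pi)\ge J\big((1-\alpha)\pi_{\rm roll}+\alpha\tilde\pi^\theta\big)-2\varepsilon.$$
It uses $\exp\big(\tilde O((1+r^2/\sigma^2)\sqrt{1+n})\big)$ forward passes, whatever the number of weights.

*Proof.* Let $\ell$ be the density of $\mathcal N(\theta,\sigma^2I)$ relative to $\mathcal N(\theta_0,\sigma^2I)$. Under the former law, $\mathbb E\ell\le e^{r^2/\sigma^2}$. Put $U=4Te^{r^2/\sigma^2}/\varepsilon$.

For the analysis only, extend $\Pi$ to an infinite sequence and accept each member with probability $\ell\,\mathbb I[\ell\le U]/U$. The acceptance rate is at least $1/(2U)$. Accepted weights are i.i.d., with a law within total variation $\varepsilon/(4T)$ of $\mathcal N(\theta,\sigma^2I)$.

Let $w$ be uniform on the first $\lceil2T^2/\varepsilon\rceil$ accepted members. A rollout of $\pi_w$ reuses a member with probability at most $\varepsilon/4$. So $\mathbb EJ(\pi_w)$ is within $\varepsilon/2$ of the benchmark. By Markov's inequality, these members all lie in $\Pi$ except with probability $\varepsilon/4$. Apply Theorem 4.3. ∎

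Gan and Isola (2026) find empirically that ensembles of random weight perturbations improve LLMs. Corollary 4.4 gives a worst-case guarantee for a signed ensemble of this kind.

## 5 Conclusion

For mixture trust regions, the cost of eliminating the surrogate error is exponential in $\sqrt{\kappa T\delta}$, up to logarithms, in the regime of Theorem 3.6 with $\delta\le1$. The result holds for arbitrary component policies and at radii that do not shrink with the response length.

This is a complexity result, and we report no experiments. The constants are large, decoding evaluates every sparse mixture, and the returned policy need not lie in the trust region. The optimality of the base $|\Pi|$ rests on the sparse parity conjecture. It remains open whether the logarithms in the exponent can be removed.

## Appendix A: Proofs of Foundational Lemmas

For a context $c$ and token $v$, let $f_{c,v}$ be the vector with entries $\pi_i(v|c)/\bar\pi(v|c)\in[0,1]$, with $0/0=0$. Thus
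$$\pi_u(v|c)=(1-\alpha)\pi_{\rm roll}(v|c)+\alpha\bar\pi(v|c)\langle u,f_{c,v}\rangle.$$

### A.1 Domination (Lemma 3.1)

**Complex to real.** We first show that
$$\operatorname{Re}G_s(x)\le G_{s'}(|x|)\qquad\text{for }|x|<1+1/s'.\tag{5}$$
Put $\ell=1/s$ and $\ell'=\operatorname{Re}\ell=1/s'$. Then $G_s(x)=\ell^2/\zeta-\ell$, where $\zeta=\ell+1-x$. The real part $b$ of $\zeta$ satisfies $b\ge\ell'+1-|x|>0$. Since $1/\zeta$ lies on the circle with center $1/(2b)$ and radius $1/(2b)$,
$$\operatorname{Re}\frac{\ell^2}\zeta\le\frac{\operatorname{Re}(\ell^2)+|\ell|^2}{2b}=\frac{\ell'^2}b\le\frac{\ell'^2}{\ell'+1-|x|}.$$
This proves (5). Since $G_s$ has no pole in this disc, (1) converges absolutely on the corresponding polydisc.

**Real to Poisson.** For $a\le k\Lambda$, put $x=e^{a/M}$. Since $a/M\le1/(6(1+s'))$, we have $x-1\le1/(3(1+s'))$. Let $h(a)=MG_{s'}(e^{a/M})$. Then $h(0)=0$, $h'(0)=1$, and
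$$(\log h')'(a)=\frac1M\Big(1+\frac{2s'x}{1-s'(x-1)}\Big)\le\frac{1+4s'}M\le\frac1k.$$
So $h'(a)\le e^{a/k}$ for $a\ge0$, and $h'(a)\ge e^{a/k}$ for $a\le0$. Integrating from $0$ gives
$$MG_{s'}(e^{a/M})\le k(e^{a/k}-1).\tag{6}$$

**Conclusion.** Substitute $x_i=e^{(\eta_i+\mathrm i\xi_i)/M+\mathrm i\theta}$ in (1) and average over $\theta\in[0,2\pi]$. This selects the terms with $|\mathbf z|=M$. Inequalities (5) and (6) then give the first claim. The second follows directly from (1) and (6). ∎

### A.2 Gaussian Expansion (Lemma 3.2)

Define $c_\rho$ by $c_\rho^{-1}=\int_{\rho/2}^\infty\phi(x-\rho)x^{-2}dx$. Restricting the integral to $[\rho/2,\rho]$ shows that $c_\rho\le4\rho^2$. The substitution $x=a/\sigma$ gives
$$a=c_\rho\int_0^{2a/\rho}\phi(a/\sigma-\rho)\,d\sigma=c_\rho\int_0^{2/\rho}\phi(a/\sigma-\rho)\,d\sigma-E(a),$$
where $E(a)=c_\rho\int_{2a/\rho}^{2/\rho}\phi(a/\sigma-\rho)\,d\sigma$.

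Let $\mu$ have density $c_\rho$ on $[\rho/(2k),2/\rho]$, with $\mu=0$ if this interval is empty. Two terms remain, and they form $\nu$.

**Narrow bumps.** Each function $a\mapsto\phi(a/\sigma-\rho)$ is the Fourier transform of a measure of total variation $\phi(0)<1$. The range $\sigma<\rho/(2k)$ therefore contributes at most $2\rho^3/k$ to $|\nu|(\mathbb R)$.

**The remainder.** In the integral defining $E$, we have $0\le a/\sigma\le\rho/2$. There $\phi\le e^{-\rho^2/8}=M^{-2}$ and $|\phi'|\le\rho M^{-2}$. Hence
$$0\le E(a)\le\frac{2c_\rho}{\rho M^2},\qquad|E'(a)|\le\frac{c_\rho}{M^2}\Big(\frac2\rho+\rho\log\frac1a\Big).$$
Expand $E$ in a cosine series on $[0,1]$. By integration by parts and Cauchy–Schwarz, its coefficients have absolute sum at most $\|E\|_\infty+\|E'\|_2\le C\rho^3/M^2$. This proves (2), with $|\nu|(\mathbb R)\le C\rho^3/k$.

**The cost factor.** On the support of $\mu$, with $x=a/\sigma$, we have $a/(2k\sigma^2)=x/(2k\sigma)\le x/\rho$. Using $e^y-1\le ye^y$ and $|d\sigma|/\sigma=|dx|/x$,
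$$\int\phi(a/\sigma-\rho)\big(e^{a/(2k\sigma^2)}-1\big)\mu(d\sigma)\le\frac{c_\rho}{2k}\int_0^\infty\phi(x-\rho)e^{x/\rho}dx\le\frac{2c_\rho}k.$$
For $a=0$ the left side is zero. Finally, $\int\phi(a/\sigma-\rho)\,\mu(d\sigma)\le a+E(a)$. Adding these bounds gives (3). ∎

### A.3 Complex-Time Bound (Proposition 3.3)

Let $k=k(s)$. Write $\mathbb E_w$ for expectation over the empirical distribution $U$ of $k$ independent draws from $w$.

**Products of bumps.** Let $H(u)=\prod_{t\in Q}\phi(\langle u,f_t\rangle/\sigma_t-\rho)$, where $Q$ is finite and each $f_t$ has entries in $[0,1]$. We claim that, for every real vector $\xi$,
$$\big|\mathcal E_s[H(u)e^{\mathrm i\langle\xi,u\rangle}]\big|\le\mathbb E_w\Big[H(U)\prod_{t\in Q}e^{\langle U,f_t\rangle/(2k\sigma_t^2)}\Big].\tag{7}$$

Let $\hat w$ maximize $\log H(u)-kD_{\rm KL}(u\|w)$ over the simplex on $\operatorname{supp}w$. The entropy has infinite slope at the boundary, so $\hat w$ is relatively interior. Thus $\nabla\log H(\hat w)$ differs by a constant vector from
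$$\eta_i=k\log(\hat w_i/w_i).$$
Since $w_i\ge1/M$, we have $\eta_i\le k\Lambda$. Since $\log H$ is quadratic, every $u$ in this simplex satisfies
$$H(u)=H(\hat w)\,e^{\langle\eta,u-\hat w\rangle}\ \mathbb E\exp\Big(\mathrm i\sum_{t\in Q}g_t\langle u-\hat w,f_t\rangle/\sigma_t\Big),$$
where the $g_t$ are independent standard normals.

Apply Lemma 3.1 for each value of $(g_t)$. Its right side is $\exp(k\sum_i(\hat w_i-w_i))=1$. So the left side of (7) is at most
$$H(\hat w)\,e^{-\langle\eta,\hat w\rangle}=H(\hat w)\,e^{-kD_{\rm KL}(\hat w\|w)}.\tag{8}$$

We now compare this maximum with an average, as in Bayesian regret bounds (Kakade and Ng, 2004). If the $k$ draws come from $\hat w$, then $\operatorname{Var}\langle U,f_t\rangle\le\mathbb E_{\hat w}\langle U,f_t\rangle/k$. Hence
$$\log H(\hat w)\le\mathbb E_{\hat w}\Xi,\qquad\Xi=\log H(U)+\sum_{t\in Q}\frac{\langle U,f_t\rangle}{2k\sigma_t^2}.$$
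The Donsker–Varadhan inequality gives $\mathbb E_{\hat w}\Xi-kD_{\rm KL}(\hat w\|w)\le\log\mathbb E_we^\Xi$. With (8), this proves (7).

**One trajectory.** Fix $\mathbf y$, and write $f_t=f_{c_t,y_t}$ and $\bar\pi_t=\bar\pi(y_t|c_t)$. Then
$$P^{(1-\lambda)u+\lambda w}(\mathbf y)=e(\mathbf y)\prod_t\big(b_t+(1-\lambda)\alpha\bar\pi_t\langle u,f_t\rangle\big),$$
where $b_t\ge0$ does not depend on $u$.

Expand each $\langle u,f_t\rangle$ by (2). The product becomes an integral, against a finite complex measure, of functions covered by (7). Apply (7), integrate against the total variation of that measure, and factor the result over $t$. With $\gamma=C\Lambda^{3/2}/k$, inequality (3) gives
$$\big|\mathcal E_s[P^{(1-\lambda)u+\lambda w}(\mathbf y)]\big|\le\mathbb E_w\,e(\mathbf y)\prod_t\big(\pi_{(1-\lambda)U+\lambda w}(y_t|c_t)+\alpha\gamma\bar\pi_t\big).$$

**All trajectories.** The law of $U$ does not depend on $\mathbf y$. For fixed $U$, the factors at any context sum over the vocabulary to at most $1+\alpha\kappa\gamma$. Summing backward from $t=T$ bounds the $L^1$ norm by $e^{n\gamma}$.

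Finally, $k\ge M/(12(1+s')\Lambda)$. So $\gamma\le\Lambda^3(1+s')/M$ when $M_0$ is large. ∎

### A.4 Short-Time Bound (Lemma 3.4)

Let $k=k(s)$ and $\zeta=1-\lambda$, so that $|\zeta|\le9$.

**Concentration at a fixed context.** Put $a_v=\langle w,f_{c,v}\rangle$ and $D_v=\langle Z/M,f_{c,v}\rangle-a_v$. Let $Y_{c,v}=\min(D_v^2/a_v,|D_v|)$, with $Y_{c,v}=0$ if $a_v=0$.

Lemma 3.1 gives $\mathbb Ee^{\theta D_v}\le e^{a_v\theta^2/k}$ for $|\theta|\le k$. Chernoff's bound then gives $\Pr(Y_{c,v}>y)\le2e^{-ky/4}$, so
$$\mathbb E\,e^{kY_{c,v}/8}\le3.\tag{9}$$

**A reference policy.** Let $q(v|c)\propto\bar\pi(v|c)$, and let $r=(1-\frac1{2T})\pi_w+\frac1{2T}q$. This policy does not depend on $Z$. Suppressing $c$, define $d_v$ on its support by
$$r_v(1+d_v)=\pi_w(v)+\zeta\alpha\bar\pi(v)D_v.$$
The right side vanishes off that support. On the event $|Z|=M$, we have $\sum_vr_vd_v=0$ and $|d_v|\le3+18\kappa T\le M$.

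Put $p=1+1/\Lambda$ and $\omega(x)=\min(x^2,x)$. For complex $|d|\le M$,
$$|1+d|^p\le1+p\operatorname{Re}d+C\,\omega(|d|).$$
For $|d|\le1$, this follows from concavity of $x^{p/2}$. For $|d|\ge1$, it follows from $|d|^{p-1}\le e$.

Now use $r_vd_v=\zeta\alpha\bar\pi(v)D_v+(\pi_w(v)-q_v)/(2T)$, together with $r_v\ge\alpha\bar\pi(v)a_v/2$ and $\omega(x+y)\le4\omega(x)+4\omega(y)$. On $|Z|=M$, these give
$$\sum_vr_v|1+d_v|^p\le V_c:=\exp\Big(\frac CT+C\alpha\kappa\sum_vq(v|c)Y_{c,v}\Big).$$

**Adaptive contexts.** Draw $\mathbf y\sim P^r$ independently of $Z$, and let $d_t$ be the value of $d$ at $(c_t,y_t)$. Given $Z$ with $|Z|=M$, the partial products of $|1+d_t|^p/V_{c_t}$ form a nonnegative supermartingale. By Hölder's inequality, the norm in the lemma is at most
$$\mathbb E\Big[\mathbb I[|Z|=M]\prod_t|1+d_t|\Big]\le\Big(\mathbb E\prod_tV_{c_t}^\Lambda\Big)^{1/(1+\Lambda)}.$$

For fixed $\mathbf y$, the product equals $e^{C\Lambda}\exp(Cn\Lambda\bar Y)$, where $\bar Y$ is a fixed convex combination of the variables $Y_{c,v}$. When $M_0$ is large, $Cn\Lambda\le k/8$. Jensen's inequality and (9) bound the expectation by $3e^{C\Lambda}$. Its $(1+\Lambda)$-th root is bounded by a constant. ∎

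## Appendix B: Proof of the Square-Root Law (Theorem 3.5)

Put $m_0=m/2$. For a test function $\psi$ on trajectories with values in $[-1,1]$, let $j(u)=\sum_{\mathbf y}\psi(\mathbf y)P^u(\mathbf y)$. Let $\|j\|_m$ be the maximum of $|j|$ over $m$-sparse points of $\Delta$. The main task is to prove
$$\|j\|_m\le e^{-3m_0}\quad\Longrightarrow\quad|j(w)|\le\varepsilon\ \text{ for all }w\in\Delta.\tag{10}$$

Replacing $w$ by the empirical distribution of $M$ draws changes the expectation of $j$ by at most $T^2/M\le\varepsilon/2$. This is because a rollout reuses a draw with probability at most $T^2/(2M)$. So it suffices to prove $|j(w)|\le\varepsilon/2$ when the entries of $w$ are multiples of $1/M$. Steps 1–3 fix such a $w$ and assume the hypothesis of (10).

### B.1 Step 1: Nearly Sparse Mixtures

We show that, for $m_0$-sparse $u$ and $0\le\lambda\le1/T$,
$$|j((1-\lambda)u+\lambda w)|\le e^{-m_0}.\tag{11}$$

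The policy $\pi_{(1-\lambda)u+\lambda w'}$ consults $\pi_{w'}$ at a binomial number of positions. This number exceeds $m_0$ with probability at most $1/m_0!$. Discarding that event gives a polynomial $h(w')$ of degree at most $m_0$, which is within $1/m_0!$ of $j((1-\lambda)u+\lambda w')$ throughout $\Delta$.

Let $U_l$ be the empirical distribution of $l$ draws from $w$. Grouping coincident draws shows that $\mathbb Eh(U_l)$ is a polynomial in $1/l$ of degree less than $m_0$, with constant term $h(w)$. Lagrange interpolation gives the generalized jackknife formula (Schucany et al., 1971):
$$h(w)=\sum_{l=1}^{m_0}(-1)^{m_0-l}\binom{m_0}l\frac{l^{m_0}}{m_0!}\,\mathbb Eh(U_l).$$
The coefficients have absolute sum at most $(2e)^{m_0}$, and $(1-\lambda)u+\lambda U_l$ is $m$-sparse. So the left side of (11) is at most $(2e)^{m_0}(e^{-3m_0}+1/m_0!)+1/m_0!$. This is at most $e^{-m_0}$ when $M_0$ is large.

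### B.2 Step 2: From Late Times to Early Times

Define
$$F_\lambda(s)=\mathcal E_s[j((1-\lambda)u+\lambda w)],\qquad L=(1+n)\Lambda^3,\qquad A=e^2\sqrt{1+n}.$$
Rescale time by $\tau=sL/M$, and put $\tau'=1/\operatorname{Re}(1/\tau)$. Since $n\le M^{1/4}$, we have $L\le M/4$ and $2\le\log A\le\Lambda$. Fix $\lambda\in[0,1/T]$.

**Late real times.** For $\tau\ge A$, the number of clusters is Poisson with mean at most $L/A\le m_0/e^2$. It exceeds $m_0$ with probability at most $e^{-m_0}$. With (11), this gives $|F_\lambda|\le2e^{-m_0}$.

**Complex times.** If $\operatorname{Re}\tau>0$ and $\tau'\le L/(12\Lambda)$, then $s$ is admissible. Proposition 3.3 gives $|F_\lambda|\le e^{1+\tau'}$.

**A conformal map.** On the unit disc, put
$$\tau(\zeta)=A(1-\zeta)^\vartheta,\qquad\vartheta=1-1/\log A.$$
Then $|\tau|\le2A$ and $\cos(\arg\tau)\ge\sin(\pi/(2\log A))\ge1/\log A$. Therefore
$$\tau'\le2A\log A\le L/(12\Lambda),\qquad\tau'\le(\log A)^2\operatorname{Re}\tau.$$
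It follows that
$$f(\zeta)=F_\lambda\big(M\tau(\zeta)/L\big)\exp\big(-1-\tau(\zeta)\log^2A\big)$$
is holomorphic with $|f|\le1$ on the disc, and $|f|\le e^{-m_0}$ on $[-1/2,0]$.

**Propagation of smallness.** Let $\varpi(\zeta)$ be the harmonic measure of $[-1/2,0]$ in the disc slit along that segment. The two-constants theorem (Ransford, 1995) states that $\log|f(\zeta)|\le-m_0\varpi(\zeta)$.

The function $\varpi$ has a positive absolute lower bound on $|\zeta|\le3/4$. Comparing it with $\log(1/|\zeta|)$ on the remaining annulus gives $\varpi(\zeta)\ge c(1-|\zeta|)$.

Choose $K=\lceil L\rceil$ and $s_0=M/K-1$. The corresponding $\tau_0=L/K-L/M$ lies in $[1/2,1]$. Its preimage $\zeta_0\in(0,1)$ satisfies
$$1-\zeta_0=(\tau_0/A)^{1/\vartheta}\ge1/(4e^2A).$$
Since $m_0/A\ge\Lambda^3/e^2$, we conclude, after decreasing $c$, that
$$|F_\lambda(s_0)|\le\exp\big(1+\Lambda^2-c\,m_0/A\big)\le e^{-c\Lambda^3}\qquad\text{for }0\le\lambda\le1/T.\tag{12}$$

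### B.3 Step 3: Removing the Remaining Noise

We have $k(s_0)=\lfloor K/(6\Lambda)\rfloor\ge(1+n)\Lambda^2/12$. By Lemma 3.4, the polynomial $\lambda\mapsto F_\lambda(s_0)$ is bounded by $C$ on $|\lambda|\le8$. Its Taylor polynomial at $0$ of degree $q=\lceil10\Lambda\rceil$ therefore has error at most $C(|\lambda|/8)^q$ on $|\lambda|\le1$.

By the extremal property of Chebyshev polynomials, a real polynomial of degree $q$ bounded by $1$ on $[0,1/T]$ is bounded by $(4T)^q$ at $1$. With (12), this gives
$$|F_1(s_0)|\le(4T)^q\big(e^{-c\Lambda^3}+C(8T)^{-q}\big)+C8^{-q}\le CM^{-6}.$$
Here we used $(4T)^q\le e^{11\Lambda^2}$.

By definition, $F_1(s_0)=\Pr(|Z|=M)\,j(w)$. Counting only outcomes with exactly $K$ clusters,
$$\Pr(|Z|=M)\ge\frac{K^Ke^{-K}}{K!}\cdot\frac KM\binom MK\Big(\frac KM\Big)^K\Big(1-\frac KM\Big)^{M-K}\ge\frac1{6M^2}.$$
The last step uses Stirling's bound and the fact that a binomial mode has probability at least $1/(M+1)$. Hence $|j(w)|\le CM^{-4}\le\varepsilon/2$, which proves (10).

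### B.4 Step 4: Discretization and Duality

Let $u^*$ attain $\|j\|_m$, and put $\theta=1/(4T^2)$. Round the nonzero entries of $(1-\theta)u^*$ up to multiples of $1/(4mT^2)$. Their sum is at most one, and we add the missing mass to one of them. This gives a point $u=(1-\theta)u^*+\theta u'\in\mathcal S$, where $u'\in\Delta$ is supported in $\operatorname{supp}u^*$.

On the segment from $u^*$ to $u'$, the function $j$ is a polynomial of degree at most $T$ bounded by $\|j\|_m$. The Markov brothers' inequality bounds its derivative by $2T^2\|j\|_m$. Hence $|j(u)|\ge\|j\|_m/2$.

Since $|j|\le1$ on $\Delta$, (10) now implies that, for every $\psi$ and every $w\in\Delta$,
$$|j(w)|\le\varepsilon+e^{3m_0}\|j\|_m\le\varepsilon+e^{2m}\max_{u\in\mathcal S}|j(u)|.$$
The finite-dimensional minimax theorem gives
$$\min_{\|\beta\|_1\le e^{2m}}\Big\|P^w-\sum_u\beta_uP^u\Big\|_1=\max_{\|\psi\|_\infty\le1}\Big[j(w)-e^{2m}\max_{u\in\mathcal S}|j(u)|\Big]\le\varepsilon.\qquad∎$$

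## Appendix C: Proof of the Lower Bounds (Theorem 3.6)

**Construction.** Put $h=\lfloor(\kappa-1)/2\rfloor$. Let $D$ be the largest multiple of $h$ not exceeding $c'\sqrt{h\alpha T/\log n}$, for a small absolute constant $c'$. If the constant in the hypothesis is small enough, then $D\ge h$, $D=\Theta(\sqrt{n/\log n})$, and
$$\alpha\lfloor Th/D\rfloor\ge D\log(10D).$$

The vocabulary is $\{\bot\}\cup(\{1,\dots,h\}\times\{\pm1\})$, which has at most $\kappa$ elements. The rollout policy always emits $\bot$. Take $D/h$ disjoint time blocks of length $\lfloor Th/D\rfloor$. A *slot* is a pair consisting of a block and an index $a\le h$, so there are $D$ slots.

Each candidate belongs to one slot and has a sign, which may depend on the prompt. It emits $(a,\text{sign})$ during its block and $\bot$ elsewhere. A response *reveals* a slot if that block contains a token with index $a$. The first such token gives the revealed sign.

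Suppose $w$ is uniform on one candidate per slot. Then each slot stays unrevealed with probability $(1-\alpha/D)^{\lfloor Th/D\rfloor}\le1/(10D)$. So all slots are revealed with probability at least $0.9$.

**Part 1.** A mixture of fewer than $D$ candidates never reveals all slots. Every linear combination of such mixtures gives this event mass zero.

**Part 2.** Include both constant signs for each slot, so that $|\Pi|=2D$. Draw a secret uniformly from $\{\pm1\}^D$. Reward a response if it reveals all slots and its signs equal the secret. Then $\max_wJ(\pi_w)\ge0.9$.

Each response is rewarded under at most one secret. Run the algorithm with all rewards set to zero, and sample one response from its output. This run is independent of the secret, and it agrees with the true run until the first rewarded response. With $N'$ rollouts, therefore, $\mathbb EJ\le(N'+1)2^{-D}$. The guarantee forces this quantity to be at least $0.8$.

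**Part 3.** Let $(x,b)$ be an example of the parity problem, with $x\in\{\pm1\}^d$ and noisy label $b$. Use $x$ as the prompt. For each slot and each $l\le d$, include a candidate with sign $x_l$. Reward a response if it reveals all slots and the product of its signs equals $b$. One example simulates one rollout.

Assigning the $D$ parity coordinates to the $D$ slots gives a mixture of value at least $0.9\cdot0.9=0.81$. The output policy therefore has expected value at least $0.71$. On a fresh $x$, run it and return the product of the revealed signs. This predicts $b$ with probability at least $0.71$. ∎
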